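# Model-X Variable Selection with a Learned Covariate Distribution: Exact FDR Control and Oracle Power at the Rate $n^{-1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-X methods select explanatory variables with finite-sample control of the false discovery rate (FDR) and no model for the response, provided that the distribution of the covariates is known. In applications this distribution is learned from the same data. Existing guarantees then need a much larger unlabeled sample, a parametric structure to condition on, or a particular test statistic. In this paper, we show that an accuracy of $o(n^{-1/4})$, together with an entropy condition, suffices for every procedure. Given any rule that uses the covariate distribution and has $k$ possible outputs, there is a rule that learns the distribution and reproduces the law of the output, simultaneously for all response laws. It keeps the FDR guarantee exactly and gives up only $o(n)$ observations. The error depends on $k$ only logarithmically. The result covers nonparametric covariate densities and Gaussian graphical models with an unknown graph. In the latter case, tests and e-values can be reproduced with many more covariates than observations, for degrees up to $\sqrt n$ apart from logarithmic factors. Finally, we show that the rate $n^{-1/4}$ and the degree $\sqrt n$ cannot be improved.

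## 1 Introduction

Many studies measure a large number of covariates in order to find the few that affect a response. The reliability of the selected set is usually measured by the FDR, the expected proportion of selected covariates that are inactive (Benjamini and Hochberg, 1995). Some assumption is needed to control it with nontrivial power, because conditional independence cannot be tested in full generality (Shah and Peters, 2020).

The model-X approach of Candès et al. (2018), which extends the knockoff filter of Barber and Candès (2015), places this assumption on the covariates. If their distribution is known, the knockoff filter and the conditional randomization test (CRT) are valid for any response law and any statistic. The statistic may come from a Bayesian model or a prediction algorithm, and validity does not depend on that model being correct.

In practice the covariate distribution is estimated, say with error $\varepsilon_n$. The general robustness bounds of Barber et al. (2020) and Berrett et al. (2020) are informative only if $n\varepsilon_n^2\to0$, which even regular parametric estimators do not achieve from $n$ observations. Focardi-Olmi et al. (2024) propose a Bayesian knockoff filter in which a Gaussian graphical model is learned together with the regression. Their frequentist bound inflates the nominal level by a factor exponential in $n\varepsilon_n^2$, where $\varepsilon_n$ is the posterior contraction rate, so it does not approach that level either. The difficulty is real: Niu et al. (2024) show that a CRT with a fitted covariate distribution can lose all error control when the response is modeled poorly. This leaves open whether the freedom to use any statistic and any response law survives when the covariate distribution has to be learned.

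In this work, we show that it does, and that the relevant quantity is $n\varepsilon_n^4$ rather than $n\varepsilon_n^2$. Our main result, Theorem 1, treats the estimation error as an unknown tilt of the estimated distribution. For an arbitrary rule designed for untilted data, it provides a rule for tilted data that rarely abstains and returns each output with *at most* the probability that the original rule does. Error guarantees and power are therefore inherited together. Two consequences follow.

* For smooth covariate densities and any prior on the response law, one rule controls the frequentist FDR in finite samples and asymptotically attains the best power available when the density is known.
* For a sparse Gaussian graphical model with unknown graph, any model-X e-values can be replaced by exactly valid ones with asymptotically the same marginal behavior. The number of covariates may far exceed $n$, and no lower bound on the edge strengths is needed.

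The closest earlier results follow two routes. The first conditions on a sufficient statistic (Huang and Janson, 2020), an approximately sufficient one (Barber and Janson, 2022), or posterior draws (Bhaduri et al., 2025). It allows any statistic, but needs a parametric model. In high dimensions, the conditional knockoffs of Huang and Janson also need a known sparse graph containing the true one.

The second route analyzes particular statistics (Niu et al., 2024; Fan et al., 2025; Zhang et al., 2026; Reyero-Lobo et al., 2026). For tests of correlation type, Zhu and Bradic (2018) and Shah and Bühlmann (2023) already show that sparsity $o(\sqrt n/\log p)$ of the covariate model gives asymptotic validity without a sparse response model. Bradic et al. (2022) give corresponding limits. We show that this threshold, up to logarithms, governs all statistics at once, in power as well as in level. Without restrictions on the covariate distribution, knowing it does help (Robins and Ritov, 1997; Golovnev et al., 2019).

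Section 2 reviews the setting, states the main result and derives FDR control. Section 3 treats Gaussian graphical models, Section 4 proves that the rate is sharp, and Section 5 concludes. The longer proofs are in the Supplementary Material at the end of the paper.

## 2 Methods

We observe $n$ independent copies of $(Z,X,Y)$. Here $Y$ is the response, $X$ is the block of covariates under study, and $Z$ contains the remaining covariates, if any. We write $M$ for the law of $Z$, $P$ for the conditional law of $X$ given $Z$, $K$ for the conditional law of $Y$ given $(X,Z)$, and $MPK$ for the joint law.

All of these have densities with respect to fixed $\sigma$-finite measures. Nothing else is assumed about $K$. A *model* is a set of pairs $(M,P)$. Rules may be randomized, TV denotes total variation distance, and $c,C$ are positive constants that may change from line to line.

### 2.1 A review of model-X selection

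A covariate is *inactive* if $K$ does not depend on it. For a selected set $S$, the false discovery proportion is
$$\mathrm{FDP}(S)=\frac{|\{j\in S: j\text{ inactive}\}|}{|S|\vee1},$$
and the FDR is its expectation. The true positive rate (TPR) is the expected proportion of active covariates that are selected.

We call *oracle* a family of rules $\phi_Q$, indexed by candidate conditional laws $Q$ of $X$ given $Z$. It controls the FDR at level $q$ if each $\phi_Q$ has FDR at most $q$ under $MQK$, for every $M$ in the model and every $K$. The knockoff+ filter with any feature statistic is an example.

A *CRT of level $\alpha$ for $Q$* is a test that rejects with probability at most $\alpha$ when the values of $(Z,Y)$ are held fixed and those of $X$ are drawn from $Q$. An *e-value* for covariate $j$ is a statistic $E_j\ge0$ with mean at most one when $j$ is inactive. Given $p$ e-values, the e-BH procedure finds the largest $r$ such that at least $r$ of them reach $p/(qr)$, and selects those covariates. It controls the FDR at level $q$ under any dependence (Wang and Ramdas, 2022).

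### 2.2 Emulating a rule under an unknown tilt

Suppose that $Q$ estimates $P$, and write $P=(1+g)Q$. The function $g$ has mean zero under $MQK$, whatever $M$ and $K$ are. This is the only structure we use.

Let $\mathcal F$ be any family of probability densities on a $\sigma$-finite measure space. Let $\mathcal G$ be a nonempty family of measurable functions such that
$$|g|\le\eta\le\tfrac12,\qquad \int gf=0\qquad\text{for all }g\in\mathcal G,\ f\in\mathcal F. \tag{1}$$
Let $\mathcal N(u)$ be the covering number of $\mathcal G$ at radius $u$ in the supremum norm. For a sample size $N$, define the *index* of $\mathcal G$ as
$$\rho=\sqrt N\,\eta^2+\int_0^\eta\sqrt{1+\log\mathcal N(u)}\,du. \tag{2}$$

**Theorem 1.** *Assume (1). Let $0<\theta\le1/4$ and $m\le(1-3\theta)N$. Let $\phi$ be any rule that maps $m$ observations to $\{1,\dots,k\}$. There is a rule $\psi$ that maps $N$ observations to $\{0,1,\dots,k\}$ such that, for every $f\in\mathcal F$ and $g\in\mathcal G$,*
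$$\mathbb P_{(1+g)f}[\psi=a]\le\mathbb P_f[\phi=a]\quad(a=1,\dots,k),\qquad \mathbb P_{(1+g)f}[\psi=0]\le\delta, \tag{3}$$
*where, for a universal constant $C$,*
$$\delta=C\left(\frac{\rho\log(k+1)}{\theta}\right)^{2/3}+e^{-2\theta^2N}. \tag{4}$$

The output $0$ stands for abstention. The bound does not involve $\mathcal F$, which may be far too large to estimate. It is useful even when $N\eta^2\to\infty$, in which case the tilted and untilted samples can have nearly singular laws.

The theorem follows from a comparison of Bayes risks. Let $\nu_0,\dots,\nu_k$ be finitely supported nonnegative measures on $\mathcal F\times\mathcal G$. For $0\le t\le1$, define the mixtures
$$\mu^t_{a,l}(w_1,\dots,w_l)=\int\prod_{i=1}^l\{1+tg(w_i)\}f(w_i)\;\nu_a(df,dg).$$

**Proposition 1.** *If $\nu_0$ has mass one then, whatever the masses of $\nu_1,\dots,\nu_k$,*
$$\int\min_{0\le a\le k}\mu^1_{a,N}\;\le\;\int\min_{0\le a\le k}\mu^0_{a,m}+\delta .$$

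*Proof.* See Section S1 of the Supplementary Material. ∎

The priors $\nu_a$ may couple $g$ with $f$ so that the tilt hides the signal. Proposition 1 says that slightly more observations compensate for any such coupling. Its proof turns the tilt on gradually while increasing the sample size. By (1), the leading effect of the tilt is to add information. What remains is governed by how much one observation moves the posterior of $g$, and the entropy of $\mathcal G$ limits the total movement.

*Proof of Theorem 1.* We use the duality that underlies the comparison of experiments (Torgersen, 1991). Identify a rule with its output probabilities $(\psi_0,\dots,\psi_k)$. These form a convex, weak\* compact subset of $(L^\infty)^{k+1}$, and each inequality in (3) defines a closed half-space. It therefore suffices to satisfy (3) for any finite set of pairs $(f,g)$.

If this is impossible, separation in finite dimensions gives nonnegative measures $\nu_0,\dots,\nu_k$ on these pairs such that every rule $\psi$ satisfies
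$$\sum_{a=0}^k\int\psi_a\,\mu^1_{a,N}>\sum_{a=1}^k\int\phi_a\,\mu^0_{a,m}+\delta\,|\nu_0|,$$
where $|\nu_0|$ is the total mass. Take the rule that returns a minimizer of $\mu^1_{a,N}$ over $a$. Then
$$\int\min_{0\le a\le k}\mu^1_{a,N}>\int\min_{0\le a\le k}\mu^0_{a,m}+\delta\,|\nu_0|.$$
If $\nu_0=0$, the left side is zero, which is impossible. Otherwise, dividing by $|\nu_0|$ contradicts Proposition 1. ∎

### 2.3 Controlling the false discovery rate

We use $n_0$ observations to learn $P$, and put $N=n-n_0$ and $m=\lfloor(1-3\theta)N\rfloor$. A *pilot* has two parts:

* a possibly randomized estimator $\widehat Q$, computed from the first $n_0$ covariate vectors, with values in a countable set $\mathcal Q$;
* for each $Q\in\mathcal Q$, a class $\mathcal G_Q$ of functions with $|g|\le\eta\le1/2$ and $\int g(x,z)\,Q(dx\mid z)=0$ for all $z$.

The pilot has index $\rho$ if every $\mathcal G_Q$ has index at most $\rho$. It has error $\tau$ if, for every $(M,P)$ in the model,
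$$\mathbb E\inf_{g\in\mathcal G_{\widehat Q}}\mathrm{TV}\big\{(MP)^N,\ (M(1+g)\widehat Q)^N\big\}\le\tau .$$

Our benchmark is the *ideal output* $S^\circ$, obtained by running $\phi_{\widehat Q}$ on $m$ fresh observations from $M\widehat QK$. The response law in this experiment is the true one, and the oracle knows the conditional law of $X$ exactly.

**Proposition 2.** *Consider a pilot with index $\rho$ and error $\tau$, and any oracle on $m$ observations with outputs in $\{1,\dots,k\}$. Let $\delta$ be as in (4).*

*(i) There is a rule on $n$ observations whose output $S$ satisfies*
$$\mathbb E\,\ell(S^\circ)-\delta-\tau\le\mathbb E\,\ell(S)\le\mathbb E\,\ell(S^\circ)+\tau$$
*for every $(M,P)$ in the model, every $K$, and every $\ell:\{0,\dots,k\}\to[0,1]$ with $\ell(0)=0$.*

*(ii) If the outputs are sets and the oracle controls the FDR at level $q$, there is a selection $\widehat S$ such that, for every $(M,P)$ in the model and every $K$,*
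$$\mathrm{FDR}(\widehat S)\le q,\qquad \mathrm{TV}\{\mathrm{Law}(\widehat S),\mathrm{Law}(S^\circ)\}\le\delta+\tau+\tau/q .$$

*Proof.* For each $Q$, apply Theorem 1 to $\phi_Q$, with $\mathcal G=\mathcal G_Q$ and with $\mathcal F$ the densities of all laws $MQK$. Call the resulting rule $\psi_Q$, and run $\psi_{\widehat Q}$ on the last $N$ observations. If their covariates had law $M(1+g)\widehat Q$, then (3) would give (i) with $\tau=0$, conditionally on $\widehat Q$. Attaching the same $K$ to two covariate laws preserves their total variation distance. Averaging over $\widehat Q$ proves (i).

For (ii), select nothing when $S=0$. Taking $\ell=\mathrm{FDP}$ shows that the FDR is at most $q+\tau$. By the same comparison as above, the law of the selection is within $\delta+\tau$ of that of $S^\circ$. Now discard the selection with an independent probability $\min(1,\tau/q)$, and use $(1-\tau/q)(q+\tau)\le q$. ∎

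We first apply this to nonparametric covariates. Let $Z$ be empty and fix $p$. Let $\mathcal P_\gamma$ be the set of densities on $[0,1]^p$ that are at least $c_0>0$ and have Hölder norm of order $\gamma$ at most $1/c_0$. For a prior $\Pi$ on $K$, let $\mathrm{Pow}_l(P)$ be the supremum of the $\Pi$-average TPR over all rules on $l$ observations that know $P$ and control the FDR at level $q$ for every $K$. From now on $q$ is fixed and $m'=\lfloor(1-\theta)m\rfloor$.

**Proposition 3.** *Let $\gamma>p/2$. There is a pilot for $\mathcal P_\gamma$ such that Proposition 2 holds with $k=2^p$, $\delta+\tau\to0$ and $m'/n\to1$. Moreover, for every prior $\Pi$, which may depend on $n$, there is one rule that has FDR at most $q$ for all $P\in\mathcal P_\gamma$ and all $K$, and whose $\Pi$-average TPR is at least $\mathrm{Pow}_{m'}(P)-o(1)$. The remainder is uniform in $P$ and $\Pi$.*

*Proof.* Take $\theta=1/\log n$, $n_0=\lceil\theta n\rceil$ and $\eta=n^{-a}$, where $1/4<a<\gamma/(2\gamma+p)$. The projection estimator on piecewise polynomials has the classical expected supremum-norm error $O\{(\log n_0/n_0)^{\gamma/(2\gamma+p)}\}$, uniformly over $\mathcal P_\gamma$. Moving it to a nearly closest point of a countable dense subset of $\mathcal P_\gamma$ preserves this rate.

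Let $\mathcal G_Q$ consist of the functions $P/Q-1$, $P\in\mathcal P_\gamma$, that are bounded by $\eta$. Markov's inequality gives $\tau\to0$. We have $\log\mathcal N(u)\le Cu^{-p/\gamma}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence $\rho\le\sqrt n\eta^2+C\eta^{1-p/(2\gamma)}$ decays polynomially, and $\delta\to0$.

For the last claim, let $\phi_Q$ attain $\mathrm{Pow}_m(Q)$ up to $1/n$. Suppose that $P=(1+g)Q$ with $|g|\le\eta$. Given $m$ observations from $QK$, keep each with probability $(1+g)/(1+\eta)$. The retained observations are a sample from $PK$, and there are at least $m'$ of them with probability $1-o(1)$. Apply a valid rule for $P$ to the first $m'$, and select nothing if there are too few. This is a valid rule for $Q$, so $\mathrm{Pow}_m(Q)\ge\mathrm{Pow}_{m'}(P)-o(1)$. Proposition 2(ii) completes the proof. ∎

## 3 Application to Gaussian graphical models

We now take the $p$ covariates to be $N(0,\Omega^{-1})$, as in Focardi-Olmi et al. (2024). Let $\mathcal U_d$ be the set of precision matrices with eigenvalues in $[c_0,1/c_0]$ and at most $d\ge1$ nonzero off-diagonal entries per row, where $c_0\le1/2$ is fixed. The graph is unknown, and both $p$ and $d$ may grow with $n$. Let $X$ consist of the covariates in a block $B$, and write $\Lambda=\log(np)$.

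**Proposition 4.** *Suppose that*
$$\omega=\frac{|B|\,d\,\Lambda^3\log(k+1)}{\sqrt n}\to0,$$
*and take $\theta=\omega^{2/7}$ and $n_0=\lceil\theta n\rceil$. For large $n$, there is a pilot for $\mathcal U_d$, given by a posterior draw from a finite set of sparse Gaussian conditional laws, such that Proposition 2 holds with $\delta=O(\omega^{2/7})$ and $\tau\le(np)^{-4}$.*

*Proof.* See Section S2 of the Supplementary Material. ∎

Taking $k=2^{|B|}$, any knockoff filter for a block with $|B|^2d\Lambda^3=o(\sqrt n)$ can be emulated while adjusting for all other covariates. To select among all $p$ covariates when $p$ is much larger than $n$, we apply the result to one covariate at a time.

**Proposition 5.** *Suppose that $d\Lambda^4=o(\sqrt n)$. The following hold for large $n$, with remainders that are uniform in all the objects involved.*

*(i) For each $j$, take any oracle e-value on $m$ observations that is valid when the conditional law of covariate $j$ given the others is known. Let $E_j^\circ$ be its ideal output. There are statistics $E_1,\dots,E_p$, computed from the data alone, that are e-values for every $\Omega\in\mathcal U_d$ and every $K$, and satisfy*
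$$\mathbb P[E_j\ge p/(qr)]=\mathbb P[E_j^\circ\ge p/(qr)]+o(1),\qquad j,r=1,\dots,p .$$
*In particular, e-BH applied to them controls the FDR at level $q$.*

*(ii) Fix $j$, a prior $\Pi$ on $K$, and a level $\alpha\ge1/(np)$. There is a test of inactivity of covariate $j$ that has level $\alpha$ for every $\Omega\in\mathcal U_d$ and every $K$. At each $\Omega\in\mathcal U_d$, its $\Pi$-average power is at least that of the best level-$\alpha$ CRT that knows $\Omega$ and uses $m'=(1-o(1))n$ observations, minus $o(1)$.*

*Proof.* See Section S2 of the Supplementary Material. ∎

Part (i) transfers the power of e-BH as follows. Let $A$ be any set of active covariates, and let $1\le r\le|A|$. By Markov's inequality, at least $r$ members of $A$ are selected, except with probability
$$\frac1{|A|-r+1}\sum_{j\in A}\big\{\mathbb P[E_j^\circ<p/(qr)]+o(1)\big\}.$$

In part (ii), $\Pi$ may be a spike-and-slab regression, a survival model or a nonparametric prior. It determines where the test has power and plays no role in its validity.

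## 4 Sharpness of the rate

We consider two models just beyond the range of the preceding results.

* **Binary model.** Let $\eta\le1/2$, $\sqrt n\eta^2\to\infty$ and $p=1+\lceil e^{3n\eta^2}\rceil$. The covariates are uniform on $\{-1,1\}^p$, or have density $1+\eta x_1x_j$ with respect to the uniform law for some $j\ge2$. The pilot that always returns the uniform law has error zero and index $\rho\asymp\sqrt n\eta^2$, which may diverge arbitrarily slowly.
* **Gaussian model.** Let $\Omega\in\mathcal U_d$, with $p\ge d^3$ and $d\log p/\sqrt n\to\infty$.

**Proposition 6.** *In each model there is a response law $K_*$, with only covariate 1 active, that has the following properties. An oracle with two outputs controls the FDR at level $q$ and, under $K_*$, selects covariate 1 with probability tending to one, uniformly over the model. Any rule that controls the FDR at level $q$ over the whole model makes a selection with probability at most $2q+o(1)$ under $K_*$ and the uniform, respectively standard Gaussian, covariate law.*

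*Proof.* We use a mixture argument in the manner of Cai and Guo (2017) and Bradic et al. (2022). In the binary model, let $K_*(y\mid x)=(1+\eta^2x_1y)/2$ for $y=\pm1$. In the Gaussian model, let $Y=bX_1+\sqrt{1-b^2}\,\xi$, where $\xi$ is standard normal and $b=\min\{d\log p/(16n),1/4\}$.

The oracle selects $\{1\}$ if the level-$q$ CRT based on $\sum_iY_i(X_{i1}-\mathbb E[X_{i1}\mid X_{i,-1}])$ rejects, and selects nothing otherwise. The statistic has mean of order $n\eta^2$ or $nb$, while its fluctuations and critical value are $O_{\mathbb P}(\sqrt n)$. Its power therefore tends to one.

Let $L_*$ be the law of one observation under $K_*$ and the uniform or standard Gaussian covariate law. Suppose that $L_*^n$ is within $o(1)$ in total variation of a mixture of sample laws from the model under which covariate 1 is inactive. Under those laws, $\mathrm{FDP}(S)\ge1\{1\in S\}/(|S|\vee1)$. Under $L_*$,
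$$\mathrm{FDP}(S)=1\{S\ne\emptyset\}-1\{1\in S\}/(|S|\vee1).$$
Adding the two FDR bounds gives the claim. It remains to construct the mixtures.

In the binary model, choose $j\ge2$ uniformly. Combine the covariate density $1+\eta x_1x_j$ with the response law $(1+\eta x_jy)/2$. The likelihood ratio to $L_*$ is
$$1+\eta x_j(x_1+y)/(1+\eta^2x_1y).$$
These ratios are uncorrelated for different $j$ and have variance at most $2\eta^2$. The $\chi^2$ divergence of the mixture from $L_*^n$ is thus at most $e^{2n\eta^2}/(p-1)\to0$.

In the Gaussian model, let $Z=X_{-1}\sim N(0,I)$. Let $v$ have entries $d^{-1/2}$ on a uniformly chosen set of size $d$ and zero elsewhere. Given $Z$, draw $X_1$ and $Y$ independently from $N(\sqrt b\,v^TZ,1-b)$. The precision matrix of the covariates lies in $\mathcal U_d$.

This law differs from $L_*$ only in that $X_1+Y$ has squared correlation $2b/(1+b)$ with $v^TZ$. By Mehler's formula, the likelihood ratios for $v$ and $v'$ have inner product $\{1-2b\,v^Tv'/(1+b)\}^{-1}\le e^{4b\,v^Tv'}$. The overlap $d\,v^Tv'$ is hypergeometric, and its moment generating function is at most the binomial one. Therefore
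$$1+\chi^2\le\Big(1+\frac d{p-1}e^{4nb/d}\Big)^d\le\exp\big(2p^{-1/12}\big)\to1.\qquad∎$$

## 5 Concluding remarks

We have shown that a covariate distribution that can be learned at rate $o(n^{-1/4})$, within a class of small entropy, need not be known. Every rule with a bounded or moderately growing number of outputs can be emulated without it, uniformly over response laws and with exact FDR control. In this regime, the failures of model-X methods with estimated distributions come from plugging in the estimate and are not limits of the problem.

Two limitations suggest further work. First, the emulating rule is obtained by duality, and we do not provide an efficient algorithm for it. In particular, we do not claim that running a knockoff filter at a posterior draw is itself valid. Second, the factor $\log(k+1)$ and the size of the tilt restrict how many covariates can be treated jointly. When $p$ is much larger than $n$, Proposition 5 matches the e-values marginally, but not their joint law.

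## Supplementary Material

### S1 Proof of Proposition 1

The proof borrows several general devices. Interpolation with an average over the starting point is in the spirit of Barbier and Macris (2019). Bounding posterior movement by the chain rule is familiar from correlation rounding (Raghavendra and Tan, 2012); see Blanc and Valiant (2024) for a related comparison of data-corrupting adversaries. Step 3 uses the special-function method of Burkholder (2002), and Step 4 uses Dudley's chaining. All constants in this section are universal.

Both integrals in the proposition are continuous in the weights, so we may assume that the $\nu_a$ have a common finite support. For each $l$, the functions $\mu^t_{a,l}$ then vanish on the same set for all $a$ and $t$, and we integrate over its complement.

Put $L=\log(k+1)$, $\delta_0=(\rho L/\theta)^{2/3}$ and $\kappa=L/\delta_0$. The left side of the proposition is at most one, so we may assume that $\delta_0$ is below a small universal constant. Since $\eta\le\rho$, we then have
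$$\kappa\ge2,\qquad \kappa\eta/\theta\le\delta_0^{1/2}. \tag{5}$$

**Step 1: a smooth minimum.** Define
$$\Phi(\mu)=\Big(\sum_{a=0}^k\mu_a^{-\kappa}\Big)^{-1/\kappa},\qquad F_l(t)=\int\Phi(\mu^t_{0,l},\dots,\mu^t_{k,l}).$$
We have $e^{-L/\kappa}\min_a\mu_a\le\Phi\le\min_a\mu_a$ and $\int\mu^t_{0,l}=1$. Hence $F_l\le1$ and
$$F_l(t)\le\int\min_a\mu^t_{a,l}\le F_l(t)+\delta_0. \tag{6}$$

Fix $t$, $l<N$ and $\xi=(w_1,\dots,w_l)$. Write $\mu_a=\mu^t_{a,l}(\xi)$, $\Phi=\Phi(\mu)$ and $v_a=(\Phi/\mu_a)^\kappa$, so that $\sum_av_a=1$. Let $\mathbb E_a$ denote posterior expectation over $(f,g)$ given $\xi$, under the prior $\nu_a$. Define the following functions of the next observation $w$:
$$\pi_a=\mathbb E_a[(1+tg)f],\qquad r_a=\mathbb E_a[gf],\qquad h=\Big(\sum_av_a\pi_a^{-\kappa}\Big)^{-1/\kappa},\qquad x_a=\frac{\pi_a}h .$$
Then $\int\pi_a=1$, $\int r_a=0$ and $|r_a|\le2\eta\pi_a$. The power mean inequality gives $h\le\sum_av_a\pi_a$. Set
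$$G=\int\Big(\sum_av_a\pi_a-h\Big)=1-\int h\ge0,\qquad T=\sum_av_a\int x_a^{-\kappa-1}r_a .$$

Appending $w$ multiplies $\mu_a$ by $\pi_a(w)$ and $\Phi$ by $h(w)$. Also $\partial\Phi/\partial\mu_a=(\Phi/\mu_a)^{\kappa+1}$. By symmetry in the $l+1$ observations,
$$F_l-F_{l+1}=\int\Phi\,G\,d\xi,\qquad F_{l+1}'(t)=(l+1)\int\Phi\,T\,d\xi. \tag{7}$$
Differentiation under the integral is justified by $|\partial_t\Phi|\le2N\eta\Phi$. In particular, $F_l$ is nonincreasing in $l$.

We will use the nonnegative convex function $\zeta(x)=x^{-\kappa}-1+\kappa(x-1)$, and
$$D(x)=x^{-\kappa}-x=\zeta(x)-(\kappa+1)(x-1).$$
Since $\sum_av_ax_a^{-\kappa}=1$,
$$\sum_av_a\int h\,\zeta(x_a)=\kappa G. \tag{8}$$
We have $\zeta(1)=\zeta'(1)=0$, and $\zeta''\asymp\kappa^2$ on $|x-1|\le1/\kappa$. Together with convexity, this gives
$$\begin{aligned}c\kappa^2(x-1)^2\le\zeta(x)&\le C&&\text{if }|x-1|\le1/\kappa,\\ \zeta(x)&\ge c\kappa|x-1|&&\text{otherwise.}\end{aligned} \tag{9}$$

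**Step 2: the effect of the tilt on one observation.** Put $g_a=\mathbb E_a[g]$ and
$$\Delta_a=r_a/\pi_a-g_a,\qquad R=\sum_av_a\int\pi_a\Delta_a^2 .$$
We claim that
$$T\le\theta G+C\kappa\theta^{-1}(R+\eta^4). \tag{10}$$

Since $\int r_a=0$, we can write $T=\sum_av_a\int hD(x_a)\,r_a/\pi_a$. By (8),
$$T\le2\eta\kappa G-(\kappa+1)I,\qquad I=\sum_av_a\int(\pi_a-h)\frac{r_a}{\pi_a}. \tag{11}$$
Let $\bar g=\sum_av_ag_a$ and $b_a=g_a-\bar g$. Then $r_a/\pi_a=\bar g+b_a+\Delta_a$, and $\sum_av_ab_a=0$ pointwise. The contribution of $\bar g$ to $I$ is at least $-\eta G$.

The function $b_a$ is a linear combination of elements of $\mathcal G$, so (1) gives $\int b_a\,\mathbb E_a[f]=0$. Since $\pi_a=\mathbb E_a[f]+tr_a$, the contribution of $b_a$ to $I$ is
$$\begin{aligned}\sum_av_a\int\pi_ab_a&=t\sum_av_a\int r_ab_a=t\sum_av_a\int\pi_a\,b_a(\bar g+b_a+\Delta_a)\\&\ge t\sum_av_a\int(\pi_a-h)\,b_a\bar g-\frac R4 .\end{aligned}$$
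The last line uses $b_a^2+b_a\Delta_a\ge-\Delta_a^2/4$ and again $\sum_av_ab_a=0$. With $u_a=\Delta_a+tb_a\bar g$, we obtain
$$I\ge-\eta G-\frac R4-\sum_av_a\int h\,|x_a-1|\,|u_a|. \tag{12}$$

Here $|u_a|\le4\eta$ and $u_a^2\le2\Delta_a^2+8\eta^4$. For any $\lambda>0$,
$$(\kappa+1)|x_a-1|\,|u_a|\le(\lambda+C\eta)\,\zeta(x_a)+C\lambda^{-1}x_au_a^2 .$$
In the first case of (9), this follows from Young's inequality and $x_a\ge1/2$. In the second, it follows from $|u_a|\le4\eta$. Take $\lambda=\theta/(2\kappa)$ and combine with (8), (11) and (12). This gives
$$T\le(\theta/2+C\kappa\eta)G+C\kappa\theta^{-1}(R+\eta^4),$$
and (10) follows from (5).

**Step 3: a maximal inequality for the weights.** Keep $t$ fixed. Let $\mathbf P_a$ be the finite measure under which $(f,g)\sim\nu_a$ and $W_1,\dots,W_N$ are conditionally independent with density $(1+tg)f$. We write $\mathbf P_a[\cdot]$ for integration against it.

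Let $V_{a,l}$ be $(\Phi/\mu_a)^{\kappa+1}$ evaluated at $(W_1,\dots,W_l)$, and put $V^*_{a,l}=\max_{i\le l}V_{a,i}$. For any nonnegative function $J$ of the first $l$ observations,
$$\mathbf P_a[V_{a,l}J]=\int\Phi\,v_aJ\,d\xi. \tag{13}$$
We claim that
$$\sum_a\mathbf P_a[V^*_{a,N}]\le C\kappa. \tag{14}$$

Given the past, $W_{l+1}$ has density $\pi_a=hx_a$, and $V_{a,l+1}-V_{a,l}=V_{a,l}D(x_a)/x_a$. This increment has conditional mean
$$V_{a,l}\Big\{\int h\zeta(x_a)-(\kappa+1)G\Big\}\le V_{a,l}\int h\zeta(x_a).$$

Define $U(y,z)=z+y^2/z$ for $y\le z$, and $U(y,z)=2y$ for $y>z$. Its derivative in $y$ lies in $[0,2]$ and is $(2/z)$-Lipschitz. Thus, for $0<y\le z$ and $y'>0$,
$$U(y',z)\le U(y,z)+\partial_yU(y,z)(y'-y)+\min\{(y'-y)^2/y,\ 2|y'-y|\}.$$
Also $U(y',z\vee y')=U(y',z)$. By (9), $\min\{D(x)^2/x,\,2|D(x)|\}\le C\zeta(x)$ for all $x>0$. It follows that the increment of $U(V_{a,l},V^*_{a,l})$ has conditional mean at most $CV_{a,l}\int h\zeta(x_a)$.

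This process starts at $2V_{a,0}$ and ends at a value of at least $V^*_{a,N}$. Summing over $l$ and $a$, and using (13), (8) and (7), we get
$$\sum_a\mathbf P_a[V^*_{a,N}]\le2F_0+C\kappa(F_0-F_N)\le C\kappa .$$

**Step 4: the total movement of the posterior.** We claim that, for every $t$,
$$\sum_{l<N}\int\Phi R\,d\xi\le C\kappa\rho^2. \tag{15}$$

For an array $A=(A_{a,l}(\xi,w))$, put
$$\|A\|^2=\sum_{l<N}\sum_a\int\Phi v_a\Big(\int\pi_aA_{a,l}^2\Big)d\xi .$$
This is an $L^2$ norm for a measure of mass at most $N$, and the left side of (15) is $\|\Delta\|^2$. For a bounded function $u_g(w)$ indexed by $g$, define
$$\Delta_a[u](w)=\mathbb E_a[u_g(w)\mid W_{l+1}=w]-\mathbb E_a[u_g(w)].$$
By Bayes' formula, $\Delta_a=\Delta_a[g]-t\,\mathbb E_a[g^2f]/\pi_a$. Hence
$$\|\Delta\|\le\|\Delta[g]\|+2\sqrt N\eta^2. \tag{16}$$

Suppose first that $|u_g|\le\sigma$ and that $u_g$ ranges over at most $e^H$ functions. Let $J_{a,l}(\xi)$ be the mutual information between the random function $u_g$ and $W_{l+1}$, given $\xi$, under the normalized $\mathbf P_a$. Pinsker's inequality, applied to the posteriors of $u_g$ after and before observing $w$, gives
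$$\int\pi_a\,\Delta_a[u]^2\le2\sigma^2J_{a,l}.$$
By the chain rule, the conditional mean of $\sum_{i\le l<N}J_{a,l}$ given the first $i$ observations is at most $H$. With $V^*_{a,-1}=0$,
$$\mathbf P_a\Big[\sum_{l<N}V_{a,l}J_{a,l}\Big]\le\mathbf P_a\Big[\sum_{i<N}(V^*_{a,i}-V^*_{a,i-1})\sum_{i\le l<N}J_{a,l}\Big]\le H\,\mathbf P_a[V^*_{a,N}].$$
By (13) and (14), it follows that $\|\Delta[u]\|\le C\sigma\sqrt{\kappa H}$.

Now let $g^{(0)}=0$. For $i\ge1$, let $g^{(i)}$ be a point nearest to $g$ in a minimal $\eta2^{-i}$-net of $\mathcal G$. Then $g=\sum_{i\ge1}(g^{(i)}-g^{(i-1)})$ uniformly. The $i$th term is bounded by $3\eta2^{-i}$ and ranges over at most $\mathcal N(\eta2^{-i})^2$ functions. By linearity and the triangle inequality,
$$\|\Delta[g]\|\le C\sqrt\kappa\sum_{i\ge1}\eta2^{-i}\sqrt{\log\mathcal N(\eta2^{-i})}\le C\sqrt\kappa\,\rho .$$
Together with (16), this proves (15).

**Step 5: interpolation.** Let $F(s,t)$ be the mean of $F_l(t)$ when $l\sim\mathrm{Bin}(N,s)$. Let $\beta_l(s)$ be the probability that a $\mathrm{Bin}(N-1,s)$ variable equals $l$. By (7),
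$$\partial_sF=-N\sum_{l<N}\beta_l(s)\int\Phi G\,d\xi,\qquad \partial_tF=Ns\sum_{l<N}\beta_l(s)\int\Phi T\,d\xi .$$
Take $s_0\in[1-2\theta,1-\theta]$. The right side of (10) is nonnegative and $s_0+\theta t\le1$, so
$$\frac d{dt}F(s_0+\theta t,t)\le\frac{C\kappa}\theta\sum_{l<N}N\beta_l(s_0+\theta t)\int\Phi\,(R+\eta^4)\,d\xi .$$
Integrate over $t\in[0,1]$ and average over $s_0$. Since $\int_0^1N\beta_l(s)\,ds=1$, (15) shows that, for some $s_0$,
$$F(s_0+\theta,1)-F(s_0,0)\le\frac{C\kappa}{\theta^2}\big(\kappa\rho^2+N\eta^4\big)\le\frac{C\kappa^2\rho^2}{\theta^2}=C\delta_0 .$$

Monotonicity in $l$ gives $F_N(1)\le F(s_0+\theta,1)$. With Hoeffding's inequality, it also gives $F(s_0,0)\le F_m(0)+e^{-2\theta^2N}$. The proposition now follows from (6). ∎

### S2 Proofs of Propositions 4 and 5

Constants may now depend on $c_0$. We write $d_H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$ for the squared Hellinger distance.

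*Proof of Proposition 4.* Round the entries of $\Omega$ to multiples of $(np)^{-7}$, and let $P'$ be the resulting conditional law of $X$ given $Z$. By the chain rule, the Kullback–Leibler divergence between $MP$ and $MP'$ is at most that between the two joint Gaussian laws. Pinsker's inequality then gives $\mathrm{TV}(MP,MP')\le C(np)^{-6}$. The law $P'$ depends only on the rows indexed by $B$, so the set $\mathcal Q$ of all such laws satisfies $\log|\mathcal Q|\le C|B|d\Lambda$.

Draw $\widehat Q$ from the posterior for the uniform prior on $\mathcal Q$ and the conditional likelihood of $X$ given $Z$. The posterior mass of $Q$ is at most the square root of its likelihood ratio to $P'$. For data from $MP'$, therefore,
$$\mathbb P[\widehat Q=Q]\le\exp\{-n_0\,d_H^2(MQ,MP')/2\}.$$
Set $\varepsilon^2=2(\log|\mathcal Q|+5\Lambda)/n_0$. For data from $MP$, it follows that $d_H(M\widehat Q,MP')\le\varepsilon$ except with probability $C(np)^{-5}$.

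Consider two centered Gaussian laws at Hellinger distance at most $\varepsilon$, with $\varepsilon$ small. After a linear map, they are $N(0,I)$ and $N(0,\mathrm{diag}(e^{2s_i}))$. Their affinity is $\prod_i(\cosh s_i)^{-1/2}$, so $\sum_is_i^2\le C\varepsilon^2$. Their log-likelihood ratio is
$$\sum_i\{(1-e^{-2s_i})w_i^2/2-s_i\}.$$
Under either law it has mean $O(\varepsilon^2)$. By Bernstein's inequality, its absolute value exceeds $C_1\varepsilon\Lambda$ with probability at most $(np)^{-6}$, for a suitable constant $C_1$. Put $\eta=4C_1\varepsilon\Lambda$. Then $\eta^2\le C\omega/(\theta\sqrt n)$, so $\eta=o(\theta)$.

For $Q,Q'\in\mathcal Q$, clip $dQ'/dQ-1$ to $[-\eta/2,\eta/2]$ and subtract its conditional mean under $Q(\cdot\mid z)$. Call the result $g_{Q'}$, and let $\mathcal G_Q=\{g_{Q'}:Q'\in\mathcal Q\}$. Clipping acts only on the event $\mathcal A=\{|\log dQ'/dQ|>\eta/4\}$, and centering at most doubles the $L^1$ error. Hence
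$$\mathrm{TV}\{MQ',M(1+g_{Q'})Q\}\le MQ'(\mathcal A)+MQ(\mathcal A).$$
Take $Q'=P'$. Except with probability $C(np)^{-5}$, there is thus a $g\in\mathcal G_{\widehat Q}$ with
$$\mathrm{TV}\{MP,M(1+g)\widehat Q\}\le C(np)^{-6}. \tag{17}$$
This gives $\tau\le C(np)^{-5}\le(np)^{-4}$. Finally,
$$\rho\le\sqrt n\,\eta^2+\eta\sqrt{1+\log|\mathcal Q|}\le\frac{C|B|d\Lambda^3}{\theta\sqrt n}.$$
Since $\theta\ge cn^{-1/7}$, (4) gives $\delta\le C(\omega/\theta^2)^{2/3}+e^{-2\theta^2N}=O(\omega^{2/7})$. ∎

*Proof of Proposition 5.* (i) Round the oracle e-value down to the set $\{0\}\cup\{p/(qr):1\le r\le p\}$. This preserves its validity and all the events in the statement. Apply Propositions 4 and 2(i) with $B=\{j\}$ and $k=p+1$, and return zero on abstention. If $j$ is inactive, the output has mean at most $1+\tau p/q$. Replace it by zero with an independent probability $\tau p/q=o(1)$. Its mean is then at most one, and Proposition 2(i) gives the stated probabilities.

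(ii) Let $\phi_Q$ be the CRT for $Q$ that rejects for large values of the marginal likelihood $\int\prod_iK(y_i\mid x_i,z_i)\,\Pi(dK)$, randomized to have level exactly $\alpha$. By the Neyman–Pearson lemma for fixed $(z,y)$, it maximizes the $\Pi$-average power among CRTs for $Q$, for every $M$ (compare Katsevich and Ramdas, 2022). Emulate it with $k=2$, accept on abstention, and cancel a rejection with probability $\tau/\alpha=o(1)$. The resulting test has level $\alpha$, and its power is within $o(1)$ of that of the ideal output.

It remains to compare $\phi_{\widehat Q}$ with a CRT for the true $P$, on the event where (17) holds. Keep each of the $m$ observations with probability $(1+g)/(1+\eta)$, and apply the CRT for $P$ to the first $m'$ retained. Accept if too few are retained, or if
$$\sum_{i\le m}\mathrm{TV}\{P(\cdot\mid z_i),(1+g)\widehat Q(\cdot\mid z_i)\}>\alpha/n .$$
Both events have probability $o(1)$, the first because $\eta=o(\theta)$ and $\theta^2m\to\infty$, and the second by (17) and Markov's inequality.

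When $(z,y)$ is fixed and the $x_i$ are drawn from $\widehat Q$, the retained $x_i$ have laws $(1+g)\widehat Q(\cdot\mid z_i)$. The test thus has conditional level at most $\alpha(1+1/n)$. Dividing its rejection probability by $1+1/n$ makes it a CRT of level $\alpha$ for $\widehat Q$. By (17), its power under $M\widehat QK$ is within $o(1)$ of that of the original CRT under $MPK$. The optimality of $\phi_{\widehat Q}$ completes the proof. ∎
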